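\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\Box$\medskip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Sharp Constant in the Johnson-Lindenstrauss Lemma with Signed Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
A Gaussian random projection preserves the squared distances among $n$ Euclidean points within a factor of $1\pm\epsilon$ in dimension $(8+o(1))\epsilon^{-2}\ln n$. The order of this bound is known to be optimal. We determine the optimal constant when some coordinates may enter the squared distance with a minus sign. Every set of $n$ points can be represented with $(2+o(1))\epsilon^{-2}\ln n$ coordinates, a vanishing fraction of which carry the minus sign. This is an asymptotic reduction of $75\%$. The error is relative for every pair, and nothing is assumed about the points. When $n$ grows faster than every power of $1/\epsilon$, the constant $2$ cannot be lowered by any map whose negative part is bounded by the diameter of the data, and in particular not by any map into Euclidean space.
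\end{quote}

\section{Introduction}
Many statistical procedures use $n$ observations in $\R^p$ only through their pairwise distances. When $p$ is large, it is natural to ask how many numbers must be kept for each observation if all these distances are to be recovered with a small relative error. Random Projection (RP) gives the standard answer: multiply the data by a random matrix, and compute distances among the images.

The guarantee for RP is the Johnson-Lindenstrauss (JL) Lemma \cite{JL}, by which $k=O(\epsilon^{-2}\ln n)$ coordinates suffice to preserve all squared distances within $1\pm\epsilon$. Dasgupta and Gupta \cite{DG} obtained the explicit condition $k\ge 24\ln n/(3\epsilon^2-2\epsilon^3)$, and Achlioptas \cite{Ach} obtained it for matrices of random signs. Rojo and Nguyen \cite{RN} replaced the moment generating function by direct estimates of the chi-square tails, and saved up to $30\%$ for moderate $n$. For large $n$ and small $\epsilon$, all these bounds are asymptotic to $8\epsilon^{-2}\ln n$. Burr, Gao and Knoll \cite{BGK} showed that no random matrix chosen independently of the data reaches failure probability $n^{-2}$ per pair with a smaller constant.

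Maps that depend on the data cannot improve the order. This was proved up to a factor of $\ln(1/\epsilon)$ by Alon \cite{Alon}, and in full by Larsen and Nelson \cite{LN}. Alon and Klartag \cite{AK} and Jain \cite{Jain} determined the order for the remaining, very small, values of $\epsilon$. These results hold up to unspecified constants. For large $n$ we know of no published upper bound with a constant below $8$.

We study the constant for pseudo-Euclidean targets, in which a squared distance is a sum of squared coordinate differences, some of them taken with a minus sign. Such targets are familiar from multidimensional scaling. Deng \textit{et al.} \cite{Deng} used them for a JL Lemma for non-Euclidean data, and Muravya, Bespalov and Vozianova \cite{MBV} studied the dimension they require for general metrics under relative error. As noted in \cite{MBV}, this dimension is within $2$ of the least rank of a symmetric entrywise approximation to the matrix of squared distances.

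In this paper the optimal dimension for Euclidean data is shown to be
\[
(2+o(1))\,\epsilon^{-2}\ln n .
\]
The precise statement is Corollary \ref{sharp}. The map consists of a Gaussian projection of this dimension, together with a few nonlinear coordinates that cancel its largest errors. The lower bound holds also for ordinary Euclidean embeddings. The upper bound uses the minus signs, and we do not determine the constant without them.

The notation is as follows. We write $|x|$ for the Euclidean norm and $\Phi$ for the standard Gaussian measure. For a matrix $M$, the operator norm, the Frobenius norm and the largest absolute entry are $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$. We put $M(T)=\tr(M^TT)$ and $M(u,w)=M(uw^T)$. For a function $\varphi$ and a pair $(x,y)$, we put $\nabla\varphi=\varphi(x)-\varphi(y)$.

Section 2 recalls the JL Lemma and defines signed embeddings. Section 3 contains the upper bound, section 4 the lower bound, and section 5 a comparison with the literature. The technical proofs are collected in the Appendix.

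\section{Johnson-Lindenstrauss Lemma and signed embeddings}

\noindent\textbf{JL Lemma (in the form given in \cite{DG}).} \textit{Let $0<\epsilon<1$ and $k\ge 24\ln n/(3\epsilon^2-2\epsilon^3)$. Every set $V$ of $n$ points in $\R^p$ admits a linear map $f$ into $\R^k$ with $(1-\epsilon)|x-y|^2\le|\nabla f|^2\le(1+\epsilon)|x-y|^2$ for all $x,y\in V$.}

\medskip
We recall where the constant $8$ comes from, since the same objects are used later. Let $G$ be a $k\times p$ matrix with i.i.d.\ standard Gaussian entries, and let
\[
W=\frac{G^TG-kI}{\sqrt k},\qquad\text{so that}\qquad \frac{|Gu|^2}{k}=|u|^2+\frac{W(u,u)}{\sqrt k}.
\]
For a fixed matrix $T$, the tail bound for Gaussian quadratic forms \cite[Example 2.12]{BLM} gives
\begin{equation}\label{tail}
P\Big[|W(T)|>2\big(\sqrt t+t/\sqrt k\big)\|T\|_F\Big]\le 2e^{-t}.
\end{equation}
Taking $t=2\ln n$ bounds $|W(u,u)|$ by about $\sqrt{8\ln n}\,|u|^2$ for all the differences $u=x-y$. Our aim is to bring this error down to $\sqrt{2\ln n}\,|u|^2$.

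A cruder form of \eqref{tail} will be used often. Let $\mu=\sqrt{2\ln N}$, and let $k\ge C_0\ln N$ with $C_0$ a large absolute constant. For every space $L$ of matrices of dimension at most two,
\begin{equation}\label{crude}
P\big[\,|W(T)|>6\mu\|T\|_F\text{ for some }T\in L\,\big]\le 20N^{-16}.
\end{equation}
To see this, apply \eqref{tail} with $t=16\ln N$ on ten equally spaced lines in $L$.

A \textit{signed $\epsilon$-embedding} of $V$ is a pair of maps $f\colon V\to\R^{k_+}$ and $h\colon V\to\R^{k_-}$ such that $\diam h(V)\le\diam V$ and, for all $x,y\in V$,
\begin{equation}\label{signed}
(1-\epsilon)|x-y|^2\le|f(x)-f(y)|^2-|h(x)-h(y)|^2\le(1+\epsilon)|x-y|^2 .
\end{equation}
Its dimension is $k_++k_-$. The condition on the diameter excludes cancellation between very large numbers. Euclidean embeddings are the case $k_-=0$.

Corrections will be measured in the factorization norm. For a matrix $\Theta$, let $\gamma_2(\Theta)$ be the least value of $\max_x|\xi(x)|\max_y|\zeta(y)|$ over all representations $\Theta(x,y)=\ip{\xi(x)}{\zeta(y)}$. We need two standard facts (see \cite{LMSS}). First, by Grothendieck's inequality, $\gamma_2(\Theta)\le1$ implies $\Theta(x,y)=2E[s(x)t(y)]$ for some random functions $s,t$ with values in $[-1,1]$. Second, $\gamma_2(\Theta)\le\sqrt{\rank\Theta}\,\|\Theta\|_\infty$.

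\section{Improvement of the constant from 8 to 2}
The main result rests on the following Lemma, which treats distances of one order of magnitude. It is proved in the Appendix.

\begin{lemma}\label{key}
For every $0<\delta<1$ there is a constant $C$ with the following property. Let $N\ge C$, $k\ge C\ln N$ and $\mu=\sqrt{2\ln N}$. Let $X$ have at most $N$ elements, and let $z\colon X\to\R^p$. With probability at least $\delta/4$ there is a matrix $\Psi$ with $\gamma_2(\Psi)\le C\mu$ such that
\[
|W(\nabla z,\nabla z)-\Psi(x,y)|\le(1+\delta)\mu|\nabla z|^2\qquad\text{whenever }\tfrac12\le|\nabla z|\le2 .
\]
\end{lemma}

The constant in this Lemma does not come from a union bound over pairs. We cover Gaussian space by convex cells of measure at least $1/(2N)$, and $\sqrt{2\ln N}$ arises as a bound for the length of their barycenters.

\begin{thm}\label{upper}
For every $0<\delta<1$ there is a constant $C$ such that, for $0<\epsilon<1/C$ and $n\ge2$, every set $V$ of $n$ points in $\R^p$ has a signed $\epsilon$-embedding with
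\[
k_++k_-\le(2+\delta)\frac{\ln n}{\epsilon^2},\qquad k_-\le C\ln n,\qquad \diam h(V)\le C\sqrt\epsilon\,\diam V .
\]
\end{thm}

\pf{Theorem \ref{upper}} Constants denoted by $C$ depend only on $\delta$. We may assume that $n$ is large in terms of $\delta$, since otherwise an isometric copy of $V$ in $\R^{n}$ will do.

Choose $\alpha=2^{-l}\le1/8$ with $6\sqrt{2\alpha}+192\alpha\le2\delta$. Let $n_x(r)$ be the number of points of $V$ within distance $r$ of $x$. Call $x$ \textit{active} at the scale $j\in\mathbf Z$ if
\[
n_x(2^{j+3})>n^{\alpha}\,n_x(\alpha2^j).
\]
Sorting scales by the growth of balls is an idea from measured descent \cite{KLMN}. The logarithms of the ratios $n_x(2^{j+3})/n_x(\alpha2^j)$ add up to $(l+3)\ln n$, so each point is active at no more than $A=(l+3)/\alpha$ scales. Put
\[
N=An,\qquad \mu=\sqrt{2\ln N},\qquad k=\big\lceil(1+3\delta)^2\mu^2\epsilon^{-2}\big\rceil .
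\]
For $x\ne y$ write $u=x-y$, $U=U(x,y)=uu^T/|u|^2$ and $r_j=2^{-j}|u|$. Call $j$ a \textit{scale of the pair} $(x,y)$ if $1/2\le r_j\le2$.

The four Propositions below are proved in the Appendix. The first two deal with inactive points.

\begin{prop}\label{few}
For each $x\in V$ there is a set of at most $4n^\alpha\ln n$ points $y'\in V\setminus\{x\}$ with the following property. If $y$ is inactive at a scale of $(x,y)$, then $\|U(x,y)-U(x,y')\|_F\le16\alpha$ for one of these $y'$.
\end{prop}

\begin{prop}\label{repair}
Let $0<\beta<1$, let $N$ be large in terms of $\beta$, and let $k\ge C_0\ln N$ and $\mu=\sqrt{2\ln N}$. For each of at most $N$ indices $x$, let $\mathcal S_x$ and $\mathcal T_x$ be sets of at most $N^\beta$ and $N$ matrices, respectively, of Frobenius norm at most $1$. With probability at least $1-1/N$ there are matrices $M_x$ with $\|M_x\|_F\le6\mu$ such that
\[
|(W-M_x)(S)|\le6\sqrt\beta\,\mu\quad(S\in\mathcal S_x),\qquad |(W-M_x)(T)|\le2\mu\quad(T\in\mathcal T_x).
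\]
\end{prop}

Apply Proposition \ref{repair} with $\beta=2\alpha$. Let $\mathcal S_x$ consist of the matrices $U(x,y')$ from Proposition \ref{few}, and let $\mathcal T_x$ consist of all the $U(x,y)$. Apply \eqref{crude} to all the differences $U(x,y)-U(x,y')$. Finally, apply Lemma \ref{key} to
\[
X=\{(x,j):x\text{ is active at }j\},\qquad z(x,j)=2^{-j}x .
\]
The three conclusions hold together with positive probability, and we fix such a $G$.

Let $m(x,y)=\frac12(M_x(U)+M_y(U))$, and let $j$ be a scale of $(x,y)$. If $y$ is inactive at $j$, then $|(W-M_x)(U)|\le(6\sqrt{2\alpha}+192\alpha)\mu\le2\delta\mu$, while $|(W-M_y)(U)|\le2\mu$. The case where $x$ is inactive is symmetric. Hence
\begin{align}
|W(U)-m(x,y)|&\le(1+\delta)\mu &&\text{if $x$ or $y$ is inactive at $j$},\label{inact}\\
\big|W(U)-r_j^{-2}\Psi((x,j),(y,j))\big|&\le(1+\delta)\mu &&\text{if both are active at $j$}.\label{act}
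\end{align}

Take a continuous $\chi\ge0$, supported in $[1/2,2]$, with $\sum_j\chi(2^{-j}r)=1$ for $r>0$. With $\sum'$ denoting the sum over the $j$ at which both $x$ and $y$ are active, let
\[
\Lambda(x,y)={\sum}'\chi(r_j),\qquad \Theta(x,y)={\sum}'\chi(r_j)\,r_j^{-2}\,\Psi((x,j),(y,j)).
\]
Averaging \eqref{inact} and \eqref{act} with the weights $\chi(r_j)$ gives
\begin{equation}\label{glue}
|W(U)-\Theta-(1-\Lambda)m|\le(1+\delta)\mu\qquad\text{for all }x\ne y .
\end{equation}
It remains to express this correction with few coordinates.

\begin{prop}\label{kernel}
Let $\theta$ be continuous with compact support in $[0,\infty)$, and let $\tau>0$. Let $\varphi$ map a finite set into $\R^p$, and let $q_x(u)=c_x+\ip{b_x}{u}+M_x(u,u)$, where $|c_x|,|b_x|,\|M_x\|_F\le1$. Then the matrix $\theta(|\nabla\varphi|)\,q_x(\nabla\varphi)$ is entrywise within $\tau$ of a matrix whose $\gamma_2$ norm is bounded in terms of $\theta$ and $\tau$ only.
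\end{prop}

\begin{prop}\label{realize}
Let $\tau>0$, $|c|\le1$, $\|M_x\|_F\le1$ and $\gamma_2(\Xi)\le1$. There are maps $\xi,\zeta$ from $V$ into a Euclidean space of dimension at most $C(\tau)\ln n$, bounded by $C(\tau)\diam V$, such that for all $x,y\in V$ and $u=x-y$,
\[
\big|\ip{\xi(x)}{\zeta(y)}-\Xi(x,y)\big(c|u|^2+M_x(u,u)\big)\big|\le\tau|u|^2 .
\]
\end{prop}

Apply Proposition \ref{kernel}, with $q_x=1$, to $\chi(r_j)$ and to $\chi(r_j)r_j^{-2}$. The $\gamma_2$ norm is submultiplicative for entrywise products. Also, each row and each column occurs in at most $A$ terms of $\sum'$, so concatenating the factorizations of these terms costs only a factor of $A$. We can therefore replace $\Lambda$ and $\Theta$ by matrices with $\gamma_2(\Lambda)\le C$ and $\gamma_2(\Theta)\le C\mu$, at the price of changing $1+\delta$ to $1+2\delta$ in \eqref{glue}.

Next apply Proposition \ref{realize} to suitable multiples of $\Theta|u|^2$, of $(1-\Lambda)M_x(u,u)$ and of the transpose of $(1-\Lambda)M_y(u,u)$. Concatenation gives maps $\xi,\zeta$ into dimension at most $C\ln n$, bounded by $C\diam V$, with
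\[
|W(u,u)-\mu\ip{\xi(x)}{\zeta(y)}|\le(1+3\delta)\mu|u|^2\qquad\text{for all }x,y\in V .
\]
In particular $\ip{\xi(x)}{\zeta(x)}=0$. Averaging over $(x,y)$ and $(y,x)$ then yields
\[
\Big|W(u,u)+\frac\mu2\ip{\nabla\xi}{\nabla\zeta}\Big|\le(1+3\delta)\mu|u|^2\le\epsilon\sqrt k\,|u|^2 .
\]
Let $\sigma^2=\mu/(8\sqrt k)\le\epsilon$, and define
\[
f(x)=\Big(\frac{Gx}{\sqrt k},\ \sigma\big(\xi(x)+\zeta(x)\big)\Big),\qquad h(x)=\sigma\big(\xi(x)-\zeta(x)\big).
\]
Then
\[
|\nabla f|^2-|\nabla h|^2=|u|^2+\frac1{\sqrt k}\Big(W(u,u)+\frac\mu2\ip{\nabla\xi}{\nabla\zeta}\Big),
\]
which proves \eqref{signed}. The dimension is at most $k+C\ln n\le(2+O(\delta))\epsilon^{-2}\ln n$, and $h$ has the stated properties. Dividing $\delta$ by an absolute constant completes the proof. \done

\subsection{Euclidean distances with two maps}
In a nearest neighbor search, a point used as a query need not be represented in the same way as a stored point. In that setting the minus signs can be removed, so that neighbors are ranked by ordinary Euclidean distance.

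\begin{cor}\label{two}
For every $0<\delta<1$ there is a constant $C$ with the following property. For $0<\epsilon<1/C$ and every set $V$ of $n\ge2$ points in $\R^p$, there are maps $F,F'$ from $V$ into a Euclidean space of dimension at most $(2+\delta)\epsilon^{-2}\ln n$, and a number $0\le c\le C\epsilon(\diam V)^2$, such that
\[
(1-\epsilon)|x-y|^2\le|F(x)-F'(y)|^2-c\le(1+\epsilon)|x-y|^2\qquad(x,y\in V).
\]
\end{cor}

Indeed, use Theorem \ref{upper} with $\delta/2$, and translate $h$ so that it vanishes at some point. Put $c=4\max|h|^2$ and $s=(c/2-2|h|^2)^{1/2}$. The maps $F=(f,h,s,0)$ and $F'=(f,-h,0,s)$ satisfy $|F(x)-F'(y)|^2=|\nabla f|^2-|\nabla h|^2+c$.

\section{Optimality of the constant 2}
The following Theorem is proved in the Appendix. The set $V$ consists of copies of a Gaussian sample, placed in mutually orthogonal subspaces.

\begin{thm}\label{lower}
For every $0<\delta<1$ there is a constant $C$ such that, for $0<\epsilon<1/C$ and $n\ge\epsilon^{-C}$, some Euclidean set $V$ of at most $n$ points has the following properties.

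\noindent a) Every signed $\epsilon$-embedding of $V$ has dimension at least $(2-\delta)\epsilon^{-2}\ln n$.

\noindent b) If also $\ln n\le\epsilon^{-1/2}$, then every matrix whose entries lie between $(1-\epsilon)|x-y|^2$ and $(1+\epsilon)|x-y|^2$, for $x,y\in V$, has rank at least $(2-\delta)\epsilon^{-2}\ln n$.
\end{thm}

The middle term of \eqref{signed} is a matrix of rank at most $k_++k_-+2$. Theorems \ref{upper} and \ref{lower} therefore give the following.

\begin{cor}\label{sharp}
Let $k(n,\epsilon)$ be the least $k$ such that every Euclidean set of $n$ points has a signed $\epsilon$-embedding of dimension at most $k$. If $\epsilon\to0$ and $\ln n/\ln(1/\epsilon)\to\infty$, then
\[
k(n,\epsilon)=(2+o(1))\frac{\ln n}{\epsilon^2}.
\]
If in addition $\ln n\le\epsilon^{-1/2}$, the same formula gives the rank needed, in the worst case, to approximate an $n\times n$ matrix of squared Euclidean distances with relative error $\epsilon$ in every entry.
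\end{cor}

\section{Concluding remarks}
Table \ref{tab} compares the coefficients of $\epsilon^{-2}\ln n$ as $n\to\infty$ and then $\epsilon\to0$.

\begin{table}[!ht]
\caption{Leading constants for relative error $\epsilon$ in all squared distances.}\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & {\bf lower bound} & {\bf upper bound}\\
\hline
Euclidean, earlier work & some $c>0$ \cite{LN,AK} & $8$ \cite{DG,RN}\\
Euclidean & $2$ (Theorem \ref{lower}) & $8$ \cite{DG,RN}\\
Signed & $2$ (Theorem \ref{lower}) & $2$ (Theorem \ref{upper})\\
\hline
\end{tabular}
\end{center}
\end{table}

Three limitations should be stated.
\begin{itemize}
\item[(i)] We have not proved Theorem \ref{upper} with $k_-=0$. The corrections in the proof of Lemma \ref{key} have the form $\ip{\nabla v}{\nabla\varphi}$, where $\varphi$ may be a nonlinear function of the points. We do not know how to produce them by moving the projected points inside Euclidean space.
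\item[(ii)] For $\ln n>\epsilon^{-1/2}$, the lower bound uses the restriction on $\diam h(V)$.
\item[(iii)] The constant $C$ in Theorem \ref{upper} grows very fast as $\delta\to0$. The Theorem identifies the limit, and it does not replace the numerical bounds of \cite{RN} at values such as $\epsilon=0.1$.
\end{itemize}

\appendix
\section{Proofs}

\pf{Proposition \ref{few}} Fix $x$ and $j$. Among the points $y$ that are inactive at $j$ and satisfy $2^{j-1}\le|x-y|\le2^{j+1}$, choose a maximal family of points $y'$ with mutual distances greater than $2\alpha2^j$. The balls of radius $\alpha2^j$ around them are disjoint, and they lie in the annulus $2^{j-2}<|\cdot-x|\le2^{j+2}$. Each contains at least $n^{-\alpha}n_{y'}(2^{j+3})\ge n^{-\alpha}n_x(2^{j+2})$ points of $V$. The size of the family is thus at most
\[
n^\alpha\Big(1-\frac{n_x(2^{j-2})}{n_x(2^{j+2})}\Big)\le n^\alpha\ln\frac{n_x(2^{j+2})}{n_x(2^{j-2})},
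\]
and the sum over $j$ is at most $4n^\alpha\ln n$. If $|y-y'|\le2\alpha2^j$, the unit vectors along $x-y$ and $x-y'$ differ by at most $8\alpha$. This gives the claim. \done

\pf{Proposition \ref{repair}} We use Maurey's sampling argument \cite{Pis}. Replace an empty set of matrices by $\{0\}$, and let $m=\lceil1/\beta\rceil$. For each $x$, there are at most $2^{m+9}N^{11}$ pairs formed by an average of $m$ elements of $\pm\mathcal S_x$ and an average of $9$ elements of $\pm\mathcal T_x$. By \eqref{crude}, with probability at least $1-1/N$ we have $|W(T)|\le6\mu\|T\|_F$ on the span of every such pair, for every $x$. Fix such a $W$.

Let $Z=aS+(1-a)T$, where $0\le a\le1$ and $S,T$ lie in the convex hulls of $\pm\mathcal S_x$ and $\pm\mathcal T_x$. Form $Z'$ by replacing $S$ and $T$ with averages of $m$ and $9$ independent samples having these means. Then
\[
W(Z)=E\,W(Z')\le6\mu E\|Z'\|_F\le6\mu\|Z\|_F+6\sqrt\beta\,\mu a+2\mu(1-a).
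\]
The required inequalities, with both signs, are finitely many linear inequalities for $M_x$. The display shows that each convex combination of them is satisfied by some $M$ with $\|M\|_F\le6\mu$. By the minimax theorem, a single such $M$ satisfies all of them. \done

\pf{Proposition \ref{kernel}} By the Weierstrass theorem, $e^{r^2/2}\theta(r)$ is a uniform limit on $[0,\infty)$ of polynomials in $e^{-r^2/2}$. Since $e^{-|u|^2/2}q_x(u)$ is uniformly bounded, it suffices to bound the $\gamma_2$ norm of $e^{-j|\nabla\varphi|^2/2}q_x(\nabla\varphi)$ for integers $j\ge1$. For a standard Gaussian vector $g$,
\[
e^{-j|u|^2/2}q_x(u)=E\Big[\Big(c_x-\frac{i\ip{b_x}{g}}{\sqrt j}-\frac{M_x(g,g)-\tr M_x}{j}\Big)e^{i\sqrt j\ip gu}\Big].
\]
For $u=\varphi(x)-\varphi(y)$, the right side is an inner product in $L_2(\Phi)$ of a vector depending on $x$ and a vector depending on $y$. Their norms are bounded by an absolute constant. \done

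\pf{Proposition \ref{realize}} Translate and rescale so that $0\in V$ and $\diam V=1$. Write $\Xi(x,y)=2E[s(x)t(y)]$, and let $g$ be a standard Gaussian vector independent of $(s,t)$. The variables $q_x=c+\frac12(M_x(g,g)-\tr M_x)$ have bounded fourth moments, and
\[
E\big[q_x\ip gu^2\big]=c|u|^2+M_x(u,u).
\]
Let $\bar q_x$ and $\bar g_x$ be the points of $[-T,T]$ nearest to $q_x$ and to $\ip gx$, and put
\[
Y(x,y)=2s(x)t(y)\,\bar q_x\,(\bar g_x-\bar g_y)^2 .
\]
We have $|\bar g_x-\bar g_y|\le|\ip gu|$, and for a given pair a truncation occurs with probability $O(T^{-2})$. By H\"older's inequality, $EY(x,y)$ is within $\tau|u|^2/2$ of the required value once $T=T(\tau)$ is large.

Since $|Y(x,y)|\le2T\ip gu^2$, Bernstein's inequality applies to $Y(x,y)/|u|^2$. With positive probability, the average of $C(\tau)\ln n$ independent copies of $Y$ is within $\tau|u|^2/2$ of its mean for all pairs. Expanding the square writes each copy as a sum of three products of a bounded function of $x$ and a bounded function of $y$. These functions, divided by the square root of the number of copies, are the coordinates of $\xi$ and $\zeta$. \done

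Two further propositions are needed for Lemma \ref{key}. The first is in the spirit of the estimates of Milman and Pajor \cite{MP} for the symmetric part of a convex body.

\begin{prop}\label{cell}
Let $D\subset\R^p$ be closed and convex with $\Phi(D)>0$, and let $b=E[g\mid g\in D]$, where $g$ is standard Gaussian. Let $1/\sqrt2<c<1$ and $K=\{w:b+cw\in D,\ b-cw\in D\}$. Then
\[
|b|^2\le2\ln\frac1{\Phi(D)}\qquad\text{and}\qquad\Phi(K)\ge\Phi(D)^{1/(1-c^2)} .
\]
\end{prop}

\pf{Proposition \ref{cell}} By Jensen's inequality,
\[
e^{|b|^2}\le E[e^{\ip bg}\mid g\in D]\le e^{|b|^2/2}/\Phi(D),
\]
which is the first claim.

The function $L(v)=\ln\Phi\{w:v\pm cw\in D\}$ is concave by Pr\'ekopa's theorem on marginals of log-concave functions \cite{Pre}. It is finite on the interior of $D$, which contains $b$. Hence there is a vector $\theta$ such that $L(v)+2\ip\theta v$ is largest at $v=b$.

Let $s=\sqrt{1-c^2}$ and $g_\pm=sg'\pm cg$, where $g'$ is an independent copy of $g$. These are standard Gaussian vectors with correlation $-(1-2s^2)$. Borell's reverse hypercontractive inequality \cite{Bor} states that $E[F(g_+)F(g_-)]\ge(EF(g)^q)^{2/q}$ for $F\ge0$, when the correlation has absolute value $1-q$. Take $q=2s^2$ and $F=1_De^{\ip\theta\cdot}$. Using Jensen's inequality on the right side, we obtain
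\[
e^{L(b)+2\ip\theta b}\ge E\,e^{L(sg')+2\ip\theta{sg'}}=E[F(g_+)F(g_-)]\ge\Phi(D)^{1/s^2}e^{2\ip\theta b}.
\]
This is the second claim. \done

The second proposition says that a function that has been smoothed for a long time has few different increments at each point. Its proof uses the entropy increments of a random walk, as in Kaimanovich and Vershik \cite{KV}.

\begin{prop}\label{slow}
For every $0<\beta<1$ there is an $m_0(\beta)$ such that the following holds for $m,N\ge m_0(\beta)$. Let $x_0,x_1,\dots$ be a stationary reversible Markov chain on at most $N$ states, whose transition operator $Q$ is positive semidefinite. Let $z$ take values in $\R^p$, with $E|z(x_0)-z(x_1)|^2\le1$, and put $\varphi=Q^mz$. Then there are nonempty sets $S_x\subset\R^p$, each of at most $N^\beta$ points, such that $\varphi(x_0)-\varphi(x_1)$ is within $\beta$ of $S_{x_0}$ with probability at least $1-\beta$.
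\end{prop}

\pf{Proposition \ref{slow}} Write $H$ for entropy and $I$ for mutual information, and let $T$ and $L$ be large integers. The numbers
\[
I(x_1;x_t\mid x_0)=H(x_t\mid x_0)-H(x_{t-1}\mid x_0),\qquad1\le t\le T,
\]
add up to at most $\ln N$. So there is a $t\le T$ with $I(x_1;x_t\mid x_0)\le\ln N/(t\ln T)$.

Given $(x_0,x_1)$, run $Lt$ independent continuations of the chain up to time $t$, and let $Y$ be the average of $\varphi$ at their endpoints. By conditional independence,
\[
I(x_1;Y\mid x_0)\le\frac{L\ln N}{\ln T}.
\]
The spectral theorem gives $E|(\varphi-Q\varphi)(x_0)|^2\le1/m$ and $E|\varphi(x_t)-\varphi(x_1)|^2\le t$. The conditional mean of $Y$ is $Q^{t-1}\varphi(x_1)$, and therefore
\[
E|Y-\varphi(x_1)|^2\le\frac{T^2}m+\frac1L .
\]

Call $y$ \textit{light} for $x$ if $Q(x,\{y':|\varphi(y')-\varphi(y)|\le\beta/2\})<N^{-\beta}$. For fixed $x_0$ and $Y$, the light states $y$ with $|\varphi(y)-Y|\le\beta/4$ have total $Q(x_0,\cdot)$-measure less than $N^{-\beta}$. The likelihood ratio $\ell=P(x_1\mid x_0,Y)/Q(x_0,x_1)$ satisfies $E(\ln\ell)_+\le I(x_1;Y\mid x_0)+1$. Separating the events $|Y-\varphi(x_1)|>\beta/4$ and $\ell>N^{\beta/2}$, we get
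\[
P[x_1\text{ is light for }x_0]\le\frac{16}{\beta^2}\Big(\frac{T^2}m+\frac1L\Big)+\frac2\beta\Big(\frac L{\ln T}+\frac1{\ln N}\Big)+N^{-\beta/2}.
\]
This is at most $\beta$ if we choose $L$, then $T$, and then $m_0$ large enough.

Among the states that are not light for $x$, take a maximal family whose $\varphi$-values are more than $\beta$ apart. It has at most $N^\beta$ members $y$. Let $S_x$ consist of the corresponding vectors $\varphi(x)-\varphi(y)$, or let $S_x=\{0\}$ if there are none. \done

\pf{Lemma \ref{key}} Put $\kappa=\delta/8$, and let $\eta>0$. All sums over pairs run over the ordered pairs with $1/2\le|\nabla z|\le2$, and we may assume that there are such pairs. The symbol $o(\cdot)$ refers to the limit $\eta\to0$, $N\to\infty$, $k/\ln N\to\infty$, with $\delta$ fixed. It is uniform in $X$, $z$ and $p$.

\medskip\noindent\textit{Step 1: Duality.} Let
\[
Z=\min_\Psi\Big[\max_{(x,y)}\frac{|W(\nabla z,\nabla z)-\Psi(x,y)|}{|\nabla z|^2}+\eta\gamma_2(\Psi)\Big],
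\]
where the maximum is over the same pairs. We shall prove that
\begin{equation}\label{goal}
EZ\le(1+3\kappa)\mu+o(\mu).
\end{equation}
For suitable $\eta=\eta(\delta)$ and $C$, this gives $EZ\le(1+\delta/2)\mu$. Markov's inequality then shows that $Z\le(1+\delta)\mu$ with probability at least $\delta/4$, and the Lemma follows.

By the minimax theorem, $Z$ is the maximum of $\sum\omega(x,y)W(\nabla z,\nabla z)$ over all real weights $\omega$ such that
\begin{equation}\label{dual}
\sum|\omega|\,|\nabla z|^2\le1,\qquad\Big|\sum\omega\Psi\Big|\le\eta\gamma_2(\Psi)\quad\text{for all }\Psi .
\end{equation}
Choose a symmetric maximizer $\omega$, measurably in $G$. Note that $\sum|\omega|\le4$. Put $\pi(x,y)=E|\omega(x,y)|$, and define two nonrandom symmetric bilinear forms on functions $X\to\R^p$ by
\[
\cB(\varphi,\psi)=E\sum\omega\,W(\nabla\varphi,\nabla\psi),\qquad\cE(\varphi,\psi)=\sum\pi\ip{\nabla\varphi}{\nabla\psi}.
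\]
Thus $EZ=\cB(z,z)$ and $\cE(z,z)\le1$.

Let $T(x,y)$ be nonrandom matrices whose Frobenius norms are bounded in terms of $\delta$. By \eqref{tail}, the maximum of $|W(T(x,y))|$ has second moment $O(\mu^2)$. So an event of probability $o(1)$ contributes only $o(\mu)$ to $E\sum\omega W(T)$, and we shall discard such events without further comment. In particular, \eqref{crude} gives
\begin{equation}\label{rough}
\Big|E\sum\omega W(T)\Big|\le6\mu\sum\pi\|T\|_F+o(\mu).
\end{equation}

\medskip\noindent\textit{Step 2: Bounded functions.} We claim that
\begin{equation}\label{bounded}
\cB(\varphi,\varphi)\le(1+\kappa)\mu\,\cE(\varphi,\varphi)+o(\mu)\qquad\text{whenever }\max_x|\varphi(x)|\le1 .
\end{equation}
It suffices to treat a function $\varphi$ that maximizes $\cB(\varphi,\varphi)-(1+\kappa)\mu\cE(\varphi,\varphi)$ under this constraint. For such a function there are multipliers $\nu(x)\ge0$ with
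\begin{equation}\label{kkt}
\cB(\psi,\varphi)-(1+\kappa)\mu\,\cE(\psi,\varphi)=\sum_x\nu(x)\ip{\psi(x)}{\varphi(x)}\qquad\text{for all }\psi .
\end{equation}

We build a test function $\psi$ from a power diagram with prescribed masses (compare \cite{AHA}). The convex function
\[
t\mapsto E\max_{y\in X}\big(|\ip g{\varphi(y)}|-t(y)\big)+\frac1{|X|}\sum_yt(y),\qquad t\in\R^X,
\]
is unchanged when a constant is added to $t$. It is at least the mean of $t$ minus the minimum of $t$, so it attains its infimum. At a minimizer, decreasing $t(x)$ shows that $x$ attains the maximum with probability at least $1/N$. The closed convex sets
\[
D_x=\{g:\ip g{\varphi(x)}-t(x)\ge|\ip g{\varphi(y)}|-t(y)\text{ for all }y\in X\}
\]
therefore satisfy $\Phi(D_x)\ge1/(2N)$. Adding two of the defining inequalities gives
\begin{equation}\label{mono}
\ip{g-g'}{\varphi(x)-\varphi(y)}\ge0\qquad\text{for }g\in D_x,\ g'\in D_y .
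\end{equation}
Let $b(x)\in D_x$ be the Gaussian barycenter of $D_x$. From the definition of $D_x$, from \eqref{mono} and from Proposition \ref{cell},
\[
\ip{b(x)}{\varphi(x)}\ge0,\qquad\ip{\nabla b}{\nabla\varphi}\ge0,\qquad|b(x)|\le\mu':=\sqrt{2\ln(2N)} .
\]

Put $c^2=1/(1+\kappa/2)$, and let $K_x$ be the symmetric convex set that Proposition \ref{cell} associates with $D_x$. Then $\Phi(K_x)\ge N^{-O(1)}$, where implied constants depend on $\delta$. By Gaussian concentration, a standard Gaussian vector lies within $O(\mu)$ of $K_x$ with probability at least $1-N^{-2}$.

Let $a$ be any nonrandom function on $X$ with $|a(x)|\le1$. For a fixed unit vector $e$, conditioning on $Ge$ shows that
\[
We=\ell g_\perp+W(e,e)e,\qquad\ell^2=1+W(e,e)/\sqrt k,
\]
where $g_\perp$ is standard Gaussian in $e^\perp$. Complete $g_\perp$ to a standard Gaussian vector by an independent coordinate along $e$, and use \eqref{crude}. With probability $1-O(N^{-2})$, we find that $c\ell\le1$ and that $We$ is within $O(\mu)$ of $\ell K_x$. Take $e$ along $a(x)$. Since $K_x$ is symmetric and convex, $c^2Wa(x)$ is then within $O(\mu)$ of $cK_x$. Thus, with probability $1-o(1)$, there are vectors $v(x)$ of length $O(\mu)$ such that
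\[
b(x)\pm\big(c^2Wa(x)+v(x)\big)\in D_x\qquad\text{for all }x\in X .
\]
Applying \eqref{mono} with both signs gives, for all pairs at once,
\begin{equation}\label{point}
\big|c^2W(\nabla a,\nabla\varphi)+\ip{\nabla v}{\nabla\varphi}\big|\le\ip{\nabla b}{\nabla\varphi}.
\end{equation}
The matrix $\ip{\nabla v}{\nabla\varphi}$ has $\gamma_2$ norm $O(\mu)$, so by \eqref{dual} its sum against $\omega$ is $o(\mu)$. Summing \eqref{point} against $|\omega|$ and taking expectations, we obtain
\begin{equation}\label{form}
c^2\cB(a,\varphi)\le\cE(b,\varphi)+o(\mu).
\end{equation}

Use \eqref{kkt} with $\psi=b$, where its right side is nonnegative, and \eqref{form} with $a=b/\mu'$. This gives
\[
\frac{c^2(1+\kappa)\mu}{\mu'}\,\cE(b,\varphi)\le\cE(b,\varphi)+o(\mu).
\]
The factor on the left exceeds $1+\kappa/4$ for large $N$. Hence $\cE(b,\varphi)=o(\mu)$. Now \eqref{form} with $a=\varphi$ gives $\cB(\varphi,\varphi)\le o(\mu)$, which proves \eqref{bounded}.

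\medskip\noindent\textit{Step 3: Reduction to bounded functions.} Extend $\pi$ to the diagonal by positive weights, with the weight at $(x,x)$ at least $\sum_{y\ne x}\pi(x,y)$ and with total mass $9$. Then $\pi/9$ is the law of $(x_0,x_1)$ for a stationary reversible chain. Its transition operator $Q$ is positive semidefinite, and each of its steps changes $z$ by at most $2$. The form $\cE$ is a multiple of the form of $I-Q$.

Fix an integer $J\ge(18/\kappa)^2$. Starting from $m_1=1$, define
\[
R_i=2+4m_i,\qquad\beta_i=\Big(\frac\kappa{1400R_i^2}\Big)^2,
\]
and choose an integer $m_{i+1}>\max(m_i,m_0(\beta_i))$. For $i\le J$ these numbers depend only on $\delta$. Since $\sum_i(\lambda^{m_i}-\lambda^{m_{i+1}})^2\le1$ for $0\le\lambda\le1$, there is an $i\le J$ such that $\rho=Q^{m_i}z-Q^{m_{i+1}}z$ satisfies $\cE(\rho,\rho)\le1/J$. Write
\[
R=R_i,\qquad\beta=\beta_i,\qquad\psi=z-Q^{m_i}z,\qquad\varphi=Q^{m_{i+1}}z .
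\]
Then $|\psi|\le R/2$ and $\cE(\psi,\psi)\le1$. On the pairs under consideration, $|\nabla Q^{m_i}z|\le R$ and $|\nabla\varphi|\le2+4m_{i+1}$.

Let $w=w(x,y)$ be the projection of $\nabla\varphi$ onto the ball of radius $R$, and put $e=\nabla z-\nabla\psi-w$. The projection is a contraction and fixes $\nabla Q^{m_i}z$, so $|e|\le|\nabla\rho|$. We have
\begin{equation}\label{split}
W(\nabla z,\nabla z)=W(\nabla\psi,\nabla\psi)+W(e,2\nabla z-e)+W(w,w+2\nabla\psi).
\end{equation}
Apply $E\sum\omega$ to the three terms. By \eqref{bounded} for $\psi/R$, the first contributes at most $(1+\kappa)\mu+o(\mu)$. By \eqref{rough} and the Cauchy-Schwarz inequality, the second contributes at most $18\mu/\sqrt J+o(\mu)\le\kappa\mu+o(\mu)$.

Since $\omega$ is symmetric and $w$ is antisymmetric, the third term contributes $E\sum\omega W(T)$, where
\[
T(x,y)=w\,(w+4\psi(x))^T .
\]
Take the sets $S_x$ from Proposition \ref{slow}. Let $w'$ be the projection onto the ball of radius $R$ of a point of $S_x$ nearest to $\nabla\varphi$, and define $T'$ like $T$ with $w'$ in place of $w$. For each $x$, the matrix $T'$ takes at most $N^\beta$ values. Moreover,
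\[
\|T'\|_F\le3R^2,\qquad\sum\pi\|T-T'\|_F\le4R\cdot9(\beta+2R\beta)\le108R^2\beta .
\]
Apply Proposition \ref{repair} with $\mathcal S_x$ the set of values of $T'/(3R^2)$, and apply \eqref{crude} to $T-T'$. With probability $1-o(1)$ we get matrices with $\|M_x\|_F\le6\mu$ and
\[
|(W-M_x)(T)|\le18R^2\sqrt\beta\,\mu+12\mu\|T-T'\|_F .
\]
The sum of the right side against $\pi$ is at most $1400R^2\sqrt\beta\,\mu=\kappa\mu$.

Finally, $w=\theta(|\nabla\varphi|)\nabla\varphi$, where $\theta(r)=\min(1,R/r)$ may be cut off continuously beyond $2+4m_{i+1}$. Thus
\[
M_x(T)=\theta(|\nabla\varphi|)^2M_x(\nabla\varphi,\nabla\varphi)+4\theta(|\nabla\varphi|)M_x(\nabla\varphi,\psi(x)).
\]
By Proposition \ref{kernel} and \eqref{dual}, $|\sum\omega M_x(T)|\le(\tau+\eta C(\tau,\delta))\mu$ for every $\tau>0$, so this sum is $o(\mu)$. The third term in \eqref{split} therefore contributes at most $\kappa\mu+o(\mu)$. This proves \eqref{goal}. \done

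\pf{Theorem \ref{lower}} Assume that $\delta\le1/10$. It suffices to prove the bounds with $2-O(\delta)$ in place of $2-\delta$. Put
\[
m=\lceil\delta^{-4}\rceil,\quad N=\Big\lfloor\frac n{2m}\Big\rfloor,\quad K=\frac{2\ln N}{\epsilon^2},\quad d=\lceil\delta^2K\rceil,\quad\rho=\epsilon^{2/3}.
\]
By taking $C$ large, we can make $d$ and $1/\epsilon$ smaller than any prescribed positive power of $N$.

Let $a_1,\dots,a_N,b_1,\dots,b_N$ be independent standard Gaussian vectors in $\R^d$. Put $\Sigma_a=N^{-1}\sum a_ia_i^T$, and define $\Sigma_b$ likewise. With probability at least $1/2$, for all $i,i'$,
\begin{equation}\label{typ}
|a_i|^2,\ |b_i|^2,\ \tfrac12|a_i-b_{i'}|^2\le(1+\delta)d,\qquad\|\Sigma_a-I\|_F,\ \|\Sigma_b-I\|_F\le\epsilon .
\end{equation}
Call a $d\times d$ matrix $R$ \textit{admissible} if $\|R\|\le\rho$ and $\|R\|_F^2\le2(1-\delta)\ln N$.

\begin{prop}\label{sample}
Let $R$ be admissible. Outside an event of probability at most $\exp(-N^{\delta/4})$, condition \eqref{typ} implies that the $N\times N$ matrix $(1+\ip{a_i}{Rb_{i'}})$ is within $6\rho^2N$, in operator norm, of a matrix with nonnegative entries.
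\end{prop}

\pf{Proposition \ref{sample}} Let $P_R$ be the law of a Gaussian pair $(a,b)$ with standard marginals and $E_R[ab^T]=R$. Let $Z(a,b)$ be its density with respect to $\Phi\otimes\Phi$. The operator with kernel $Z$ acts on the Hermite polynomials of degree $j$ as $R^{\otimes j}$. Hence the kernel $Z-1-\ip a{Rb}$ has norm at most $\rho^2$ on $L_2(\Phi)$.

If $r_i$ are the singular values of $R$, direct integration gives
\[
E_RZ^t=\prod_i(1-r_i^2)^{-t/2}(1-t^2r_i^2)^{-1/2}\le N^{(t+t^2)(1+2\rho^2)(1-\delta)},\qquad0<t<1 .
\]
With $L=N^{1-\delta/2}$ and $t=\delta/4$, Markov's inequality yields $P_R[Z>L]\le N^{-\delta^2/32}$. Since $\|R\|\le1/2$, Nelson's hypercontractive inequality \cite{Nel} gives $E_R|F(a)F'(b)|\le\|F\|_{3/2}\|F'\|_{3/2}$. Apply it to the $4/3$ powers of $|F|$ and $|F'|$, after H\"older's inequality, to get
\[
E_R\big[|F(a)F'(b)|1_{Z>L}\big]\le P_R[Z>L]^{1/4}\|F\|_2\|F'\|_2\le\rho^2\|F\|_2\|F'\|_2 .
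\]
It follows that the kernel
\[
H(a,b)=\big(\min(Z,L)-1-\ip a{Rb}\big)\,1_{|a|^2\le2d}\,1_{|b|^2\le2d}
\]
has norm at most $2\rho^2$. Also $|H|\le2L$, and the integral of $H^2$ in either variable is at most $3(L+1+2d)\le4L$.

We now sample this kernel. Oliveira \cite[Lemma 1]{Oli} proved that i.i.d.\ vectors in a Hilbert space with $|Y_i|^2\le B$ and $\|E\,Y_i\otimes Y_i\|\le v$ satisfy
\[
P\Big[\Big\|\frac1N\sum_{i=1}^NY_i\otimes Y_i\Big\|>3v\Big]\le4N^2e^{-Nv/(8B)}.
\]
For $Y_i=H(a_i,\cdot)$, this bounds the norm of the matrix $N^{-1}(\ip{Y_i}{Y_{i'}})$ by $12\rho^4$. Given the $a_i$, that matrix is the second moment of the i.i.d.\ vectors $Y'_j=N^{-1/2}(H(a_i,b_j))_{i\le N}$. By Chernoff's bound given $b_j$, we have $P[|Y_j'|^2>8L]\le e^{-N/(3L)}$. Apply Oliveira's inequality again, replacing $Y_j'$ by zero when $|Y_j'|^2>8L$. We obtain $\|(H(a_i,b_j))\|^2\le36\rho^4N^2$.

The exceptional events have total probability at most $9N^2\exp(-N^{\delta/2}\rho^4/8)$, which is less than $\exp(-N^{\delta/4})$. The required nonnegative matrix is $(\min(Z(a_i,b_{i'}),L))$. \done

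The admissible matrices have a symmetric $\rho^2$-net, in the Frobenius norm, of size at most $\exp(N^{\delta/8})$. Fix a sample that satisfies \eqref{typ} and the conclusion of Proposition \ref{sample} for every $R$ in this net.

For an $N\times N$ matrix $D$, put $\widehat D=N^{-2}\sum_{i,i'}D(i,i')a_ib_{i'}^T$. Suppose that $\gamma_2(D)\le\Gamma$. Then $D$ has trace norm at most $\Gamma N$. Since $\|\Sigma_a\|,\|\Sigma_b\|\le2$, the matrix $\widehat D$ has trace norm at most $2\Gamma$.

Let $R$ be in the net, and let $P_+$ and $P_-$ be the nonnegative matrices for $R$ and $-R$. The entries of $P_++P_-$ add up to at most $(2+12\rho^2)N^2$, and so
\[
2\widehat D(R)\le N^{-2}D(P_+-P_-)+12\rho^2\Gamma\le2\|D\|_\infty+24\rho^2\Gamma .
\]
Passing from the net to all admissible $R$, we get
\begin{equation}\label{test}
\widehat D(R)\le\|D\|_\infty+14\rho^2\Gamma .
\end{equation}

Let $V\subset\R^m\otimes\R^d$ consist of the points $e_j\otimes a_i/\sqrt d$ and $e_j\otimes b_i/\sqrt d$, where $e_1,\dots,e_m$ is an orthonormal basis. Let $k$ be the dimension in part a) or the rank in part b). We may assume that $k\le K$. In both cases we have a matrix $A$, of rank at most $k+2$, that approximates $|x-y|^2$ with relative error $\epsilon$. Let $D_{jl}$ be the block of $A(x,y)-|x-y|^2$ with $x=e_j\otimes a_i/\sqrt d$ and $y=e_l\otimes b_{i'}/\sqrt d$. Then
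\[
\|D_{jl}\|_\infty\le2(1+\delta)\epsilon,\qquad\gamma_2(D_{jl})\le\Gamma:=C_1(\delta)\,\epsilon^{-1/4}.
\]
In part a), the second bound holds because $V$, $h(V)$ and hence $f(V)$ have bounded diameters. In part b), it holds because $\rank D_{jl}=O_\delta(K)$ and $\epsilon\sqrt K\le2\epsilon^{-1/4}$. Note that $\rho^2\Gamma=C_1\epsilon^{13/12}$.

Let $\tau=2\Gamma m^2/(\delta K)$, and obtain $M_{jl}$ from $\widehat D_{jl}$ by deleting the singular values that exceed $\tau$. There are at most $\delta K/m^2$ of these. We claim that
\begin{equation}\label{block}
\|M_{jl}\|_F\le\frac{2(1+3\delta)}{\sqrt K}.
\end{equation}
We may suppose that $\|M_{jl}\|_F\ge K^{-1/2}$. Then $R=\sqrt{2(1-\delta)\ln N}\,M_{jl}/\|M_{jl}\|_F$ has $\|R\|\le\epsilon K\tau=O_\delta(\epsilon^{3/4})\le\rho$, so it is admissible. By \eqref{test},
\[
\epsilon\sqrt{(1-\delta)K}\,\|M_{jl}\|_F\le2(1+2\delta)\epsilon ,
\]
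which gives \eqref{block}.

The matrix $A(x,y)-|x-y|^2$ differs from $2\ip xy$ by a matrix of rank at most $k+4$. The transform $D\mapsto\widehat D$ sends the $(j,l)$ block of $2\ip xy$ to $(2/d)1_{j=l}\Sigma_a\Sigma_b$. Consequently, the $md\times md$ matrix $T$ with blocks
\[
T_{jl}=1_{j=l}\,\Sigma_a\Sigma_b-\frac d2M_{jl}
\]
has rank at most $k+4+\delta K$. By \eqref{typ} and \eqref{block}, every block of $T-I$ has Frobenius norm at most $(1+4\delta)d/\sqrt K$. Since $d=\lceil\delta^2K\rceil$ and $md\ge K/\delta^2$, it follows that
\[
\tr T\ge(1-2\delta)md,\qquad\|T\|_F\le(1+5\delta)\frac{md}{\sqrt K}.
\]
As in \cite{Alon}, we finish with the inequality $(\tr T)^2\le\rank T\cdot\|T\|_F^2$. It gives
\[
k+4+\delta K\ge\Big(\frac{1-2\delta}{1+5\delta}\Big)^2K,
\]
and hence $k\ge(2-O(\delta))\epsilon^{-2}\ln n$. \done

\end{document}
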